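# POINTWISE ERGODIC THEOREMS FOR W-MAPPINGS AND BACKWARD PRODUCTS OF STATIONARY NONEXPANSIVE MAPPINGS IN SEPARABLE SPACES OF NEGATIVE TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the backward products $T_1T_2\cdots T_n$ of a stationary random sequence of nonexpansive mappings, that is, W-mappings with all weights equal to one. On a bounded closed convex subset of a separable Hilbert space, we prove that their Cesàro means converge weakly almost surely. The version for unbounded sets, which assumes an invariant section at integrable distance from the initial point, contains both Birkhoff's theorem and Baillon's theorem. We deduce that in every separable metric space of negative type, the distances from $T_1\cdots T_nx$ to any $r$ points almost surely have a limiting empirical distribution in $[0,\infty]^r$. This second theorem needs no independence, compactness, convexity, integrability or common fixed point. We give applications to W-mappings on bounded closed convex subsets of separable $L^p$ spaces, $1<p\le2$, to countable families of variational inequalities, and to products of infinite stochastic matrices.

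*2020 Mathematics Subject Classification.* Primary 47H25, 37A30; Secondary 47H09, 47J20.

*Key words and phrases.* Backward products, negative type, nonexpansive mappings, nonlinear ergodic theorem, variational inequalities, W-mappings.

## 1 Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and write $P_C$ for the metric projection onto $C$. A mapping is *nonexpansive* if it does not increase distances, and $F(T)$ stands for the fixed point set of $T$. For $A:C\to H$ put
$$VI(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\ \text{ for all } v\in C\}.$$
Given nonexpansive mappings $T_1,T_2,\dots:C\to C$ and weights $\alpha_k\in[0,1]$, the *W-mappings* of Takahashi [16] are
$$U_{n,n+1}=I,\qquad U_{n,k}=\alpha_kT_kU_{n,k+1}+(1-\alpha_k)I,\qquad W_n=U_{n,1}.\tag{1.1}$$
Shimoji and Takahashi [15] proved that $\lim_nW_nx$ exists if the $T_k$ have a common fixed point and $0<\alpha_k\le b<1$. Nadezhkina and Takahashi [12] combined this with the hybrid and extragradient methods. They then applied their theorem to the mappings $T_i=P_C(I-\mu_iA_i)$, in order to treat the lexicographic problem $C_0=C$, $C_{i+1}=VI(C_i,A_i)$.

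That application leads to families without a common fixed point. Take $C=[0,1]$ and the constant mappings $A_0=0$, $A_1=1$ and $A_i=-1$ for $i\ge2$. The lexicographic problem has the solution $0$, but $F(T_1)=\{0\}$ and $F(T_2)=\{1\}$. So the reduction in [12, Theorem 4.2] needs a consistency assumption, and one is led to ask how W-mappings behave without it.

If $C$ is bounded, then $\|W_mx-W_nx\|\le\alpha_1\cdots\alpha_n\operatorname{diam}C$ for $m\ge n$. Thus damping alone gives a limit whenever $\prod_k\alpha_k=0$. In the undamped case $\alpha_k\equiv1$ we obtain the *backward products*
$$W_n=T_1T_2\cdots T_n .$$
The choices $T_k=\pm I$ show that one must now take averages, and that the sequence $\{T_k\}$ must have some statistical regularity. We assume that it is stationary: $T_k=T_{\theta^{k-1}\omega}$, where $\theta$ preserves a probability measure. The question is then whether the means
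$$\frac1n\sum_{k=0}^{n-1}T_\omega T_{\theta\omega}\cdots T_{\theta^{k-1}\omega}f(\theta^k\omega)\tag{1.2}$$
converge for almost every $\omega$.

For $T_\omega=I$ and $H=\mathbb R$ this is Birkhoff's theorem. For a single nonrandom mapping it is Baillon's theorem [1], and for linear contractions it is covered by Beck and Schwartz [3]. Backward products that contract on average converge without averaging; see Elton [5] and also [6]. For general nonexpansive mappings, Gouëzel and Karlsson [7] describe the linear drift of $W_nx$, which is zero in the situation of Theorem 3.1 below. Hermer, Luke and Sturm [8] obtain Cesàro convergence of the laws for independent, identically distributed mappings of a Euclidean space that admit an invariant measure.

No general principle passes from Baillon's theorem to almost sure convergence. Krengel [10] constructed an order preserving operator, nonexpansive in every $L^p$, whose Cesàro means fail to converge almost everywhere. Wittmann [19] obtained a positive result by replacing the Cesàro means with recursively defined averages. The problem of finding classes of nonlinear operators with a pointwise theorem is recalled in [20].

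In this paper we prove that the means (1.2) converge weakly almost surely when $H$ is separable and $C$ is bounded. More generally, it suffices that $f$ be at integrable distance from an invariant section (Theorem 3.1). From this we derive an equidistribution theorem for arbitrary stationary nonexpansive mappings on subsets of separable metric spaces of negative type (Theorem 3.2). Section 4 contains three applications.

The difficulty is that each new mapping enters on the inside. Hence $\{W_nx\}$ is not an orbit, and for fixed $\omega$ it has no Fejér monotonicity. Our main step is Lemma 3.2: the inner products of all sufficiently long means are *simultaneously* almost invariant under $\theta$. It implies that distinct weak cluster points cannot be brought closer together. That conclusion was suggested by the Burton–Keane argument [4], which forbids three-ended clusters in percolation. The proof is an induction over a tower of scales. It uses the Hilbert matrix argument for the logarithmic growth of the triangular projection, due to Kwapień and Pełczyński [11].

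## 2 Preliminaries

From now on $H$ is separable, and $\rightharpoonup$ denotes weak convergence. Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space and let $\theta:\Omega\to\Omega$ preserve $\mathbb P$. We assume neither invertibility nor ergodicity. The $\sigma$-algebra of invariant sets is $\mathcal I$.

A *random nonexpansive mapping* of a separable metric space $C$ is a family of nonexpansive mappings $T_\omega:C\to C$ such that $\omega\mapsto T_\omega x$ is measurable for each $x$. Such a family is jointly measurable. For measurable $f:\Omega\to C$ define
$$(\mathcal Tf)(\omega)=T_\omega f(\theta\omega),$$
so that $(\mathcal T^kf)(\omega)=T_\omega\cdots T_{\theta^{k-1}\omega}f(\theta^k\omega)$. A measurable $u:\Omega\to C$ is an *invariant section* if $\mathcal Tu=u$ almost surely (a.s.). Every common fixed point is a constant invariant section. When $C\subset H$, the mean (1.2) is
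$$S_nf=\frac1n\sum_{k<n}\mathcal T^kf,$$
and $\mathcal T$ does not increase the distance of $\mathcal H=L^2(\Omega;H)$.

We use three classical facts about nonexpansive mappings in Hilbert spaces; see [1], [17], [18].

- (Browder) A nonexpansive self-mapping of a nonempty bounded closed convex set has a fixed point.
- (Baillon) If a nonexpansive self-mapping of a closed convex set has a fixed point, then the Cesàro means of each orbit converge weakly to a fixed point.
- (Kirszbraun) A nonexpansive mapping of a subset of $H$ into $H$ has a nonexpansive extension to $H$.

We say that a metric space $(X,d)$ is of *negative type* if, for some $\beta>0$, there is a mapping $\Phi$ of $X$ into a Hilbert space with $\|\Phi x-\Phi y\|^2=d(x,y)^\beta$. By Schoenberg [14], there is then a mapping $\kappa$ of $X$ into a Hilbert space with
$$\langle\kappa x,\kappa y\rangle=\exp(-d(x,y)^\beta).\tag{2.1}$$
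For $1\le p\le2$, the space $L^p$ is of negative type with $\beta=p$; see [14], [18].

**Lemma 2.1.** *Let $F_0,F_1,\dots$ be uniformly bounded measurable real functions with $F_{k+1}\ge F_k\circ\theta$ a.s. Then $\frac1n\sum_{k<n}F_k$ converges a.s., and the limit has expectation $\lim_k\mathbb EF_k$.*

*Proof.* The sums $X_n=\sum_{k<n}F_k$ satisfy $X_{n+m}\ge X_n+X_m\circ\theta^n$. By Kingman's theorem [9], $X_n/n$ converges a.s. The numbers $\mathbb EF_k$ are nondecreasing, and dominated convergence gives the last assertion. □

**Lemma 2.2.** *Let $\emptyset\ne D\subset H$ and let $T_\omega:D\to H$ be nonexpansive, with $\omega\mapsto T_\omega x$ measurable for each $x\in D$. Then $\{T_\omega\}$ extends to a random nonexpansive mapping of $H$.*

*Proof.* By separability and continuity, it suffices to extend from a countable set $\{x_j\}$ to one more point $v$. Put
$$\psi_\omega(z)=\sup_j\big(\|z-T_\omega x_j\|-\|v-x_j\|\big)^+ .$$
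By Kirszbraun's theorem, $\psi_\omega$ has a zero. It is therefore finite, convex and $1$-Lipschitz. Let $z(\omega)$ be its zero of least norm.

Fix a dense sequence in $H$. Among its terms with $\psi_\omega<1/i$, let $z_i(\omega)$ be the first whose norm is within $1/i$ of the infimum of their norms. Then $z_i$ is measurable. Every weak cluster point of $\{z_i(\omega)\}$ is a zero of $\psi_\omega$ of norm at most $\|z(\omega)\|$. Hence $z_i(\omega)\rightharpoonup z(\omega)$, so $z$ is measurable, and we put $T_\omega v=z(\omega)$. □

## 3 Pointwise Ergodic Theorems

Four lemmas precede the two main theorems. The first is deterministic. It limits the number of times that one vector can move away from members of an almost rigid configuration.

**Lemma 3.1.** *Let $\delta>0$. Let $x(t)$ and $v_s(t)$, for integers $0\le t\le k$ and $1\le s\le k$, belong to the closed unit ball of $H$. Suppose that*

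(a) $|\langle v_s(t),v_{s'}(t)\rangle-\langle v_s(0),v_{s'}(0)\rangle|\le1/k$ *for all $s,s',t$;*

(b) $\langle x(t),v_s(t)\rangle-\langle x(t'),v_s(t')\rangle\ge\delta$ *whenever $t<s\le t'$.*

*Then $\delta\log k<22$.*

*Proof.* By (b), there is $\gamma_s\in[-1,1]$ such that $\langle x(t),v_s(t)\rangle-\gamma_s$ is at least $\delta/2$ for $t<s$ and at most $-\delta/2$ for $t\ge s$. Put $c_{ts}=(s-t-\frac12)^{-1}$ and
$$\Sigma=\sum_{t=0}^k\sum_{s=1}^kc_{ts}\big(\langle x(t),v_s(t)\rangle-\gamma_s\big).$$
Since $\sum_{t=0}^k|c_{ts}|\ge\log(2s+1)+\log(2k-2s+3)\ge\log k$, we have $\Sigma\ge\frac\delta2k\log k$.

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$ and put $w_s=(v_s(0),e_s,\gamma_s)\in H\oplus\mathbb R^k\oplus\mathbb R$. Then $\|w_s\|^2\le3$. By (a) and the Cauchy–Schwarz inequality,
$$\Big\|\sum_sc_{ts}v_s(t)\Big\|^2\le\Big\|\sum_sc_{ts}v_s(0)\Big\|^2+\sum_sc_{ts}^2 .$$
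So the inner sum in $\Sigma$ is at most $\sqrt2\,\|\sum_sc_{ts}w_s\|$.

The series $\sum_{t\in\mathbb Z}c_{ts}c_{ts'}$ equals $\pi^2$ if $s=s'$. Otherwise it telescopes to $0$ by partial fractions. Hence $\sum_t\|\sum_sc_{ts}w_s\|^2\le3\pi^2k$, and
$$\Sigma\le\sqrt2\,\sqrt{k+1}\,\sqrt{3\pi^2k}\le\sqrt{12}\,\pi k<11k.$$
The two bounds on $\Sigma$ give the result. □

In Lemmas 3.2–3.4, $\{T_\omega\}$ is a random nonexpansive mapping of $H$, $f:\Omega\to H$ is measurable, and
$$T_\omega0=0,\qquad\|f(\omega)\|\le1\qquad\text{for all }\omega.\tag{3.1}$$
Write $y_k=\mathcal T^kf$ and $S_n=S_nf$. These functions take values in the unit ball, and $y_{k+1}(\omega)=T_\omega y_k(\theta\omega)$. Put
$$\eta_k=\|y_k\circ\theta\|^2-\|y_{k+1}\|^2\ge0,\qquad\xi=4+\sum_{k\ge0}\eta_k .$$
The expectations of the $\eta_k$ telescope, so $\mathbb E\xi\le5$. Finally, let
$$\Delta_{l,m}=\langle S_l,S_m\rangle-\langle S_l,S_m\rangle\circ\theta .$$

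**Lemma 3.2.** *Under (3.1), $\displaystyle\lim_{n\to\infty}\sup_{l,m\ge n}|\Delta_{l,m}|=0$ a.s.*

*Proof.* **Step 1: reduction to powers of two.** Define
$$D_{l,m}=\frac1{2lm}\sum_{j<l}\sum_{k<m}\Big(\|y_j\circ\theta-y_k\circ\theta\|^2-\|y_{j+1}-y_{k+1}\|^2\Big).$$
Every summand is nonnegative. With $S_m'=\frac1m\sum_{k<m}y_{k+1}$, expanding the squares gives
$$D_{l,m}=\langle S_l',S_m'\rangle-\langle S_l,S_m\rangle\circ\theta+\frac1{2l}\sum_{j<l}\eta_j+\frac1{2m}\sum_{k<m}\eta_k .$$
Since $\|S_m'-S_m\|\le2/m$, we obtain
$$|\Delta_{l,m}-D_{l,m}|\le\xi/\min(l,m).\tag{3.2}$$
If $l\le2^i<2l$ and $m\le2^j<2m$, then $0\le D_{l,m}\le4D_{2^i,2^j}$. Therefore
$$|\Delta_{l,m}|\le4|\Delta_{2^i,2^j}|+5\xi/\min(l,m),$$
and it suffices to treat powers of two.

For integers $t\ge0$ put $g_{ij}(t)=\langle S_{2^i},S_{2^j}\rangle(\theta^t\omega)\in[-1,1]$. By (3.2),
$$g_{ij}(t+1)\le g_{ij}(t)+2^{-\min(i,j)}\xi(\theta^t\omega).\tag{3.3}$$

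**Step 2: the scales.** Let $a_1=2^{10}$ and $a_{r+1}=2^{64a_r}$. Fix an integer $N$. Call an interval $J$ of nonnegative integers *$r$-steady* at $\omega$ if
$$|g_{ij}(t)-g_{ij}(t')|\le1/a_r\qquad\text{for all }t,t'\in J\text{ and }a_r^2\le i,j\le N.$$
Let $p_r$ be the probability that $[0,a_r^7]$ is not $r$-steady. Then $p_r=0$ as soon as $a_r^2>N$. We shall prove
$$p_r\le p_{r+1}+7/a_{r+1}.\tag{3.4}$$

Write $a=a_r$ and $b=a_{r+1}$. Consider an $\omega$ such that

(i) $[0,b^7]$ is $(r+1)$-steady;

(ii) $2^{-a^2}\sum_{t<b^7}\xi(\theta^t\omega)\le1/b$.

Condition (i) fails with probability $p_{r+1}$. By Markov's inequality, (ii) fails with probability at most $5b^82^{-a^2}$. This is at most $5/b$, because $b^9=2^{576a}\le2^{a^2}$. From (ii) and (3.3),
$$g_{ij}(t')\le g_{ij}(t)+1/b\qquad\text{for }0\le t\le t'\le b^7\text{ and }i,j\ge a^2.\tag{3.5}$$

**Step 3: counting unsteady intervals.** Cut $[0,b^7]$ into $(b/a)^7\ge b^6$ consecutive intervals of length $a^7$, with neighbours sharing an endpoint. Suppose that one of them, $J$, is not $r$-steady. Then for some $a^2\le i\le j\le N$, the function $g_{ij}$ changes by more than $1/a$ within $J$. Choose one such pair and *charge* $J$ to $(i,j)$. By (i) we have $i<b^2$. By (3.5) the change is a decrease, and
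$$g_{ij}(\tau)-g_{ij}(\tau')\ge\frac1a-\frac2b\ge\frac1{2a}\quad\text{if }0\le\tau\le\min J,\ \ \max J\le\tau'\le b^7.\tag{3.6}$$

Suppose that $k$ intervals are charged to the same pair $(i,j)$. Let $\tau_0=0$ and let $\tau_1<\dots<\tau_k$ be their right endpoints. Adding (3.6) over the pairs $(\tau_{s-1},\tau_s)$ gives $k/(2a)\le2$, so $k\le4a\le b$. Thus at most $b^5$ intervals are charged to pairs with $j<b^2$.

Next fix $i$, and suppose that $b$ intervals, listed from left to right, are charged to pairs $(i,j_1),\dots,(i,j_b)$ with all $j_s\ge b^2$. Define $\tau_0,\dots,\tau_b$ as before, and put
$$x(t)=S_{2^i}(\theta^{\tau_t}\omega),\qquad v_s(t)=S_{2^{j_s}}(\theta^{\tau_t}\omega).$$
By (i) and (3.6), Lemma 3.1 applies with $k=b$ and $\delta=1/(2a)$. But $\delta\log b=32\log2>22$, a contradiction. Since $i<b^2$, at most $b^3$ intervals are charged to pairs with $j\ge b^2$.

Consequently, under (i) and (ii), the proportion of intervals that are not $r$-steady is at most $2b^5/b^6=2/b$. The expectation of this proportion over all of $\Omega$ is $p_r$, because $\theta$ preserves $\mathbb P$. This proves (3.4).

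**Step 4: conclusion.** Summing (3.4) gives $p_r\le14/a_{r+1}$, a bound independent of $N$. Letting $N\to\infty$, we get
$$\mathbb P\Big(\sup_{i,j\ge a_r^2}|\Delta_{2^i,2^j}|>1/a_r\Big)\le14/a_{r+1}.$$
The Borel–Cantelli lemma and Step 1 finish the proof. □

Let $Q(\omega)$ be the nonempty set of weak cluster points of $\{S_n(\omega)\}$.

**Lemma 3.3.** *Under (3.1), for almost every $\omega$, the mapping $T_\omega$ sends $Q(\theta\omega)$ into $Q(\omega)$ and preserves inner products on $Q(\theta\omega)$.*

*Proof.* Fix $\omega$ for which $\xi(\omega)<\infty$ and the conclusion of Lemma 3.2 holds. Call $(q,q')$ a *cluster pair* if $S_n(\theta\omega)\rightharpoonup q$ and $S_n(\omega)\rightharpoonup q'$ along a common subsequence. Every $q\in Q(\theta\omega)$ is the first member of a cluster pair.

Let $(q,q')$ and $(w,w')$ be cluster pairs. In $\Delta_{l,m}(\omega)$, let first $l$ and then $m$ tend to infinity along the respective subsequences. This gives $\langle q',w'\rangle=\langle q,w\rangle$. In particular, $\|q'\|=\|q\|$.

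It remains to show that $q'=T_\omega q$. We average as in the usual proof of Baillon's theorem [17]. The inequality
$$\|y_{k+1}(\omega)-T_\omega q\|^2\le\|y_k(\theta\omega)-q\|^2\tag{3.7}$$
can be written as
$$\|T_\omega q\|^2-2\langle y_{k+1}(\omega),T_\omega q\rangle\le\|q\|^2-2\langle y_k(\theta\omega),q\rangle+\eta_k(\omega).$$
Averaging over $k<n$ and passing to the limit along the subsequence, we get
$$\|T_\omega q\|^2-2\langle q',T_\omega q\rangle\le-\|q\|^2=-\|q'\|^2.$$
Hence $T_\omega q=q'$. □

**Lemma 3.4.** *Assume (3.1), and suppose that $S_n\rightharpoonup0$ in $\mathcal H$. Then $S_n(\omega)\rightharpoonup0$ in $H$ for almost every $\omega$.*

*Proof.* **Step 1: a pointwise bound.** Fix $m\ge1$ and put
$$z_k=\frac1m\sum_{j=k}^{k+m-1}y_j,\qquad\rho_k=\frac1{2m}\sum_{j=k}^{k+m-1}\|y_j\|^2,$$
$$h_k(\omega)=\limsup_{n\to\infty}\langle z_k(\omega),S_n(\omega)\rangle=\max_{q\in Q(\omega)}\langle z_k(\omega),q\rangle .$$
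For almost every $\omega$ and all $q\in Q(\theta\omega)$, Lemma 3.3 gives $T_\omega q\in Q(\omega)$ and $\|T_\omega q\|=\|q\|$. So (3.7) implies
$$\langle z_k(\theta\omega),q\rangle-\rho_k(\theta\omega)\le\langle z_{k+1}(\omega),T_\omega q\rangle-\rho_{k+1}(\omega).\tag{3.8}$$
Thus Lemma 2.1 applies to $F_k=h_k-\rho_k$. It also applies to $F_k=-\rho_k$. Hence $\frac1n\sum_{k<n}h_k$ converges a.s. to a function $Z_m$ with $\mathbb EZ_m=\lim_k\mathbb Eh_k$.

Since $\|S_n-\frac1n\sum_{k<n}z_k\|\le2m/n$, almost surely
$$\|q\|^2\le\limsup_n\langle S_n(\omega),q\rangle\le Z_m(\omega)\qquad\text{for all }q\in Q(\omega).\tag{3.9}$$
It therefore suffices to prove that $\mathbb EZ_m\to0$.

**Step 2: the block means vary slowly.** The sequences $\|y_k\|_{\mathcal H}$ and $\|y_{k+j}-y_k\|_{\mathcal H}$ are nonincreasing in $k$. So $\varphi(j)=\lim_k\langle y_k,y_{k+|j|}\rangle_{\mathcal H}$ exists, and $\varphi$ is positive definite on $\mathbb Z$. By Herglotz's theorem, $\varphi(j)=\int\zeta^j\,d\mu(\zeta)$ for a finite positive measure $\mu$ on the unit circle. For every $j\ge0$,
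$$\lim_{k\to\infty}\|z_{k+j}-z_k\|_{\mathcal H}^2=\int|\zeta^j-1|^2\Big|\frac1m\sum_{i<m}\zeta^i\Big|^2d\mu\le\varepsilon_m^2,\tag{3.10}$$
where
$$\varepsilon_m^2=4\int_{\zeta\ne1}\Big|\frac1m\sum_{i<m}\zeta^i\Big|^2d\mu.$$
By dominated convergence, $\varepsilon_m\to0$.

**Step 3: a maximizing cluster point.** Fix $k$. We construct a measurable $q_0$ with $q_0(\omega)\in Q(\omega)$ and $\langle z_k,q_0\rangle=h_k$. Any bounded sequence of real random variables has a measurably indexed subsequence converging to its upper limit: at the $i$-th step, take the first later term within $1/i$ of that limit. Apply this to $\langle z_k,S_n\rangle$. Then refine the subsequence successively for the coordinates of $S_n$ in an orthonormal basis. The weak limit along the diagonal subsequence is the required $q_0$.

Put $q_j=\mathcal T^jq_0$. By Lemma 3.3, $q_j(\omega)\in Q(\omega)$ a.s., and $\langle q_{i+1},q_{j+1}\rangle_{\mathcal H}=\langle q_i,q_j\rangle_{\mathcal H}$. So $q_j\mapsto q_{j+1}$ extends to a linear isometry $V$ of the closed span of the $q_j$ into itself. By von Neumann's mean ergodic theorem, there is $\bar q=V\bar q$ such that
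$$\delta_M:=\Big\|\frac1M\sum_{j=L}^{L+M-1}q_j-\bar q\Big\|_{\mathcal H}$$
does not depend on $L$ and tends to $0$ as $M\to\infty$.

By Baillon's theorem, $\mathcal T\bar q=\bar q$. Hence $\|y_l-\bar q\|_{\mathcal H}$ converges, and so does $\langle y_l,\bar q\rangle_{\mathcal H}$. The latter limit is $0$ because $S_n\rightharpoonup0$ in $\mathcal H$. In particular, $\langle z_l,\bar q\rangle_{\mathcal H}\to0$.

**Step 4: conclusion.** Put $\lambda_k=\mathbb E\rho_k-\lim_l\mathbb E\rho_l$, so that $\lambda_k\downarrow0$. Integrating and iterating (3.8) gives
$$\mathbb Eh_k\le\langle z_{k+j},q_j\rangle_{\mathcal H}+\lambda_k\qquad(j\ge0).$$
Averaging over $L\le j<L+M$ and using $\|z_l\|_{\mathcal H}\le1$ and $\|q_j\|_{\mathcal H}\le1$, we get
$$\mathbb Eh_k\le\langle z_{k+L},\bar q\rangle_{\mathcal H}+\delta_M+\frac1M\sum_{j<M}\|z_{k+L+j}-z_{k+L}\|_{\mathcal H}+\lambda_k .$$
Let $L\to\infty$ and then $M\to\infty$. By (3.10), $\mathbb Eh_k\le\varepsilon_m+\lambda_k$. Letting $k\to\infty$ gives $\mathbb EZ_m\le\varepsilon_m$. By (3.9), $Q(\omega)=\{0\}$ a.s. □

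We can now prove the pointwise ergodic theorem in Hilbert spaces.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a separable real Hilbert space, let $\{T_\omega\}$ be a random nonexpansive mapping of $C$, and let $f:\Omega\to C$ be measurable. Suppose that there is an invariant section $u$ with $\mathbb E\|f-u\|<\infty$; this always holds if $C$ is bounded. Then there is an invariant section $u_f$ such that, for almost every $\omega$,*
$$\frac1n\sum_{k=0}^{n-1}T_\omega T_{\theta\omega}\cdots T_{\theta^{k-1}\omega}f(\theta^k\omega)\rightharpoonup u_f(\omega).$$

*Proof.* If $C$ is bounded, Browder's theorem for $\mathcal T$ on $L^2(\Omega;C)$ provides $u$.

Replace $f$ by $f-u$ and $T_\omega$ by
$$x\mapsto T_\omega P_C\big(x+u(\theta\omega)\big)-T_\omega u(\theta\omega).\tag{3.11}$$
Almost surely this replaces $\mathcal T^kf$ by $\mathcal T^kf-u$. Weak limits of the original means lie in $C$, where $P_C$ is the identity. So we may assume that $C=H$, $T_\omega0=0$ and $\mathbb E\|f\|<\infty$.

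Suppose first that $\|f\|\le R$ everywhere, where $R>0$. By Baillon's theorem, $S_nf$ converges weakly in $\mathcal H$ to an invariant section $u_f$, and we may take $\|u_f\|\le R$ everywhere. Make the same change of variables with $u_f$ in place of $u$, and then rescale $H$ by the factor $1/(2R)$. The hypotheses of Lemma 3.4 now hold. Hence $S_nf\rightharpoonup u_f$ a.s.

In general, put $f_R=f\,1_{\{\|f\|\le R\}}$ for $R=1,2,\dots$. We have
$$\|\mathcal T^kf-\mathcal T^kf_R\|\le\|f-f_R\|\circ\theta^k.$$
By Birkhoff's theorem, almost surely
$$\limsup_n\|S_nf-S_nf_R\|\le\gamma_R:=\mathbb E\big[\|f-f_R\|\,\big|\,\mathcal I\big],$$
and $\gamma_R\downarrow0$. Thus $\{S_nf(\omega)\}$ is a.s. bounded, and each of its weak cluster points is within $\gamma_R(\omega)$ of $u_{f_R}(\omega)$ for every $R$. So there is only one cluster point $u_f(\omega)$, and it is the norm limit of $u_{f_R}(\omega)$. Since $T_\omega$ is continuous, $u_f$ is an invariant section. □

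Theorem 3.1 imposes no condition on a random nonexpansive mapping of a ball. Applying it in tensor powers therefore gives a theorem with no hypothesis on the orbits.

**Theorem 3.2.** *Let $(X,d)$ be a separable metric space of negative type and let $C$ be any nonempty subset of $X$. Let $\{T_\omega\}$ be a random nonexpansive mapping of $C$, let $f:\Omega\to C$ be measurable, and put $x_k=(\mathcal T^kf)(\omega)$. Then, for almost every $\omega$, the limit*
$$\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}G\big(d(x_k,v_1),\dots,d(x_k,v_r)\big)$$
*exists simultaneously for all $r\ge1$, all $v_1,\dots,v_r\in X$ and all continuous $G:[0,\infty]^r\to\mathbb R$.*

*Proof.* Take $\kappa:X\to K$ as in (2.1). Since $\kappa$ is continuous, we may assume that the Hilbert space $K$ is separable. Let $B_r$ be the closed unit ball of the Hilbert tensor power $K^{\otimes r}$, and put $\kappa_rx=(\kappa x)^{\otimes r}\in B_r$. Then
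$$\|\kappa_rx-\kappa_ry\|^2=2-2\exp\big(-r\,d(x,y)^\beta\big),$$
which is a strictly increasing function of $d(x,y)$. Hence $\kappa_rx\mapsto\kappa_rT_\omega x$ is well defined and nonexpansive on $\kappa_r(C)$. By Lemma 2.2, followed by $P_{B_r}$, it extends to a random nonexpansive mapping of $B_r$.

By Theorem 3.1, outside one null set, $\frac1n\sum_{k<n}\kappa_rx_k$ converges weakly for every $r$. Pairing with $\kappa v_1\otimes\dots\otimes\kappa v_r$ shows that
$$\frac1n\sum_{k<n}\prod_{i=1}^r\exp\big(-d(x_k,v_i)^\beta\big)$$
converges for all $r$ and all $v_1,\dots,v_r\in X$. Repetitions among the $v_i$ are allowed. So the assertion holds when $G(t_1,\dots,t_r)$ is a polynomial in the functions $\exp(-t_i^\beta)$. By the Stone–Weierstrass theorem, these polynomials are uniformly dense among the continuous functions on $[0,\infty]^r$. □

**Remark 3.1.** Weak convergence in Theorem 3.1 cannot be replaced by strong convergence, even when $\Omega$ is a single point; see, for example, [2].

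In Theorem 3.2, negative type cannot be replaced by uniform convexity. Let $E$ be a set of positive integers without asymptotic density, let $\varepsilon>0$, and renorm $\ell^2(\mathbb Z)$ by
$$\|x\|_*^2=\|x\|_2^2+\varepsilon\sup_{i\in\mathbb Z,\,k\in E}|x_{i+k}-x_i|^2 .$$
This norm is uniformly convex, and it is arbitrarily close to the Hilbert norm for small $\varepsilon$. The shift $T$ is an isometry. For $k\ge1$, the number $\|T^ke_0-e_0\|_*^2$ equals $2+4\varepsilon$ if $k\in E$ and $2+\varepsilon$ otherwise. Its Cesàro means diverge.

## 4 Applications

We first return to the W-mappings (1.1). For stationary data on a bounded set, the next theorem provides a limit mapping without a common fixed point and without keeping the weights away from $1$. The substantial case is $\alpha\equiv1$, since $W_nx$ converges in norm when $\prod_k\alpha_k=0$.

**Theorem 4.1.** *Let $C$ be a nonempty bounded closed convex subset of a separable real $L^p$ space, $1<p\le2$; this includes separable Hilbert spaces. Let $\{T_\omega\}$ be a random nonexpansive mapping of $C$ and let $\alpha:\Omega\to[0,1]$ be measurable. Let $W_n$ be given by (1.1) with $T_k=T_{\theta^{k-1}\omega}$ and $\alpha_k=\alpha(\theta^{k-1}\omega)$. Then, for almost every $\omega$, there is a nonexpansive mapping $U:C\to C$ such that*
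$$\frac1n\sum_{k=1}^nW_kx\rightharpoonup Ux\qquad\text{for every }x\in C.$$

*Proof.* Fix $x\in C$ and put $R_\omega y=\alpha(\omega)T_\omega y+(1-\alpha(\omega))x$. Then
$$W_kx=R_\omega R_{\theta\omega}\cdots R_{\theta^{k-1}\omega}x.$$
By Theorem 3.2 and the boundedness of $C$, almost surely the Cesàro means of $\|W_kx-v\|$ converge for all $v\in L^p$.

Let $\ell$ be a continuous linear functional of norm one, and choose a unit vector $v$ with $\ell(v)=1$. The norm of $L^p$ is Fréchet differentiable at $v$ with derivative $\ell$. Hence $\|y+tv\|-t\to\ell(y)$ as $t\to\infty$, uniformly for $y\in C$. It follows that the Cesàro means of $\ell(W_kx)$ converge. By reflexivity, the means of $W_kx$ have a weak limit $Ux\in C$.

Choose one null set for all $x$ in a countable dense subset of $C$. Every $W_k$ is nonexpansive, so the convergence extends to all $x\in C$, and $U$ is nonexpansive. □

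Our method does not cover $L^p$ for $p>2$.

Next we consider countably many variational inequalities that may be inconsistent. Let $A:C\to H$ be Lipschitz continuous and *monotone*, that is, $\langle Ax-Ay,x-y\rangle\ge0$ on $C$. Let $N_C$ be the normal cone mapping of $C$. Then $A+N_C$ is maximal monotone [13]. For $\lambda>0$, its resolvent $J=(I+\lambda(A+N_C))^{-1}$ is a nonexpansive mapping into $C$. It satisfies $F(J)=VI(C,A)$ and
$$\langle Jy-y+\lambda AJy,\,z-Jy\rangle\ge0\qquad(z\in C).\tag{4.1}$$

**Theorem 4.2.** *Let $C$ be a nonempty bounded closed convex subset of a separable real Hilbert space $H$. Let $A_0,A_1,\dots:C\to H$ be monotone and Lipschitz continuous, with $\|A_iz\|\le M$ for all $i$ and $z\in C$. Let $J_i$ be the corresponding resolvents for a fixed $\lambda>0$. Let $i_1,i_2,\dots$ be independent random indices with $\mathbb P(i_k=i)=w_i>0$. Then, for each $x\in C$, the means*
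$$\frac1n\sum_{k=1}^nJ_{i_1}J_{i_2}\cdots J_{i_k}x$$
*converge weakly a.s. to a random point $u\in C$, and*
$$\Big\langle\sum_iw_iA_iz,\ \mathbb Eu-z\Big\rangle\le\frac{\lambda M^2}2\qquad\text{for all }z\in C.\tag{4.2}$$
*If $\bigcap_iVI(C,A_i)\ne\emptyset$, then $u$ is a.s. a nonrandom point of this intersection.*

*Proof.* Let $\theta$ be the shift on the space of index sequences. Theorem 3.1 gives the convergence, together with $u=J_{i_1}u'$, where $u'=u\circ\theta$. The point $u'$ has the same law as $u$ and is independent of $i_1$. By monotonicity and (4.1), for $z\in C$,
$$2\lambda\langle A_{i_1}z,u-z\rangle\le2\langle u'-u,u-z\rangle=\|u'-z\|^2-\|u-z\|^2-\|u-u'\|^2 .$$
Taking expectations,
$$2\lambda\,\mathbb E\langle A_{i_1}z,u-z\rangle\le-\mathbb E\|u-u'\|^2.\tag{4.3}$$
Consequently
$$2\lambda\,\mathbb E\langle A_{i_1}z,u'-z\rangle\le\mathbb E\big(2\lambda M\|u-u'\|-\|u-u'\|^2\big)\le\lambda^2M^2,$$
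and (4.2) follows by independence.

If $z$ is a common solution, the left side of (4.3) is nonnegative, so $u=u\circ\theta$ a.s. By ergodicity, $u$ is a.s. constant. It is fixed by every $J_i$ because every $w_i$ is positive. □

Thus, in the inconsistent case, the mean of the limit approximately solves the *weighted* variational inequality, in the sense of (4.2). No lexicographic selection is asserted.

Finally, Theorem 3.2 also applies to linear mappings of the nonreflexive space $\ell^1$, which lies outside the theorem of Beck and Schwartz.

**Theorem 4.3.** *Let $P_1,P_2,\dots$ be a stationary random sequence of stochastic matrices on a countable set $E$. Then almost surely*
$$\lim_{n\to\infty}\frac1n\sum_{k=1}^n(P_kP_{k-1}\cdots P_1)(i,j)$$
*exists for all $i,j\in E$. In particular, for every stationary random sequence of mappings $\sigma_k:E\to E$, almost surely each set $\{k:\sigma_1\sigma_2\cdots\sigma_k(i)=j\}$ has an asymptotic density.*

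*Proof.* Realize the sequence on its path space, with $\theta$ the shift. Let $C$ be the set of probability row vectors in $X=\ell^1(E)$, and let $T_k\nu=\nu P_k$. These mappings are nonexpansive, and $T_1\cdots T_k\delta_i=\delta_iP_k\cdots P_1$, where $\delta_i$ is the unit mass at $i$. For $\nu\in C$ we have $\nu(j)=1-\frac12\|\nu-\delta_j\|_1$. So Theorem 3.2 gives the first assertion. The second follows by taking $P_k(i,j)=1$ if $\sigma_k(i)=j$, and $P_k(i,j)=0$ otherwise. □
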